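# A RANDOMIZED MULTIGRID METHOD OF LINEAR COMPLEXITY FOR SET–VALUED SADDLE POINT PROBLEMS IN THREE SPACE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear finite element discretizations of coercive second order elliptic systems on uniformly refined meshes, with an arbitrary maximal monotone operator at each of the $n$ nodes. In $d\ge3$ space dimensions we construct a randomized multigrid cycle which takes $O(n)$ operations and nodal resolvent evaluations in expectation. From any initial iterate, it contracts the mean square error at a rate independent of the mesh size and of the nodal operators. Hence, set–valued saddle point problems with coercive second order diagonal blocks and lumped coupling are solved with $O(n)$ expected work per digit. For Cahn–Hilliard steps with no–flux boundary conditions, a given bound for the initial error is reduced by a factor $\mathrm{tol}$ with probability $1-\mathrm{tol}$ and expected work $O(n\log^2(1/\mathrm{tol}))$, uniformly in the time step, the interface parameter, and the convex potential. For $d=2$ the cycle costs $O(n\log^3n)$. For scalar obstacle problems we also give a deterministic, uniformly convergent cycle of cost $O(n)$ for every $d\ge2$.

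## 1. Introduction

This paper is concerned with the arithmetic cost of solving saddle point problems

$$
\begin{pmatrix}A+\partial\varphi&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u^*\\ w^*\end{pmatrix}\ni\begin{pmatrix}f\\ g\end{pmatrix},\qquad \varphi(u)=\sum_p\varphi_p(u_p). \tag{1.1}
$$

Here $A$ and $C$ discretize second order elliptic operators on a mesh with $n$ nodes $p$, the matrix $B$ is diagonal, and the functions $\varphi_p$ are convex. The standard example is a time step for the Cahn–Hilliard equation with an obstacle or logarithmic potential, for two or more phases. Linear multigrid solves an elliptic equation with $O(n)$ operations per digit. We ask whether the same is possible for (1.1), regardless of $\varphi$ and of the relative size of the blocks.

Gräser and Kornhuber [13] introduced nonsmooth Newton methods for the nonlinear Schur complement of (1.1); see [14] for several phases. With good initial iterates, their computations took only a few times as long as linear multigrid. Their convergence proof, however, involves constants depending on $n$. Later results in function space [10, 28] establish local superlinear convergence of related Newton methods, but do not count the work for the subproblems. Active set methods applied directly to obstacle problems are mesh dependent [24].

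Even for the scalar obstacle problem, the available multigrid theory falls short of the linear one. Monotone multigrid methods [19, 21] converge globally, and their asymptotic rates are estimated under a nondegeneracy condition. The global bounds of Tai [26], Badea, Tai, and Wang [3], and Badea [2] deteriorate polylogarithmically in two space dimensions and like a power of the mesh size in three. We refer to [12] for a survey and to [8] for recent computations. Optimal complexity is known for constraints on the boundary [25]. Nearly linear bounds have been obtained for a multigrid barrier method [20] and by Chen, Peng, and Wang [9], whose randomized algorithm needs $O(n\log^8n)$ operations per digit for sparse graph Laplacians with one–sided constraints. We are not aware of a published method for (1.1), or for obstacle problems with distributed constraints, that is proved to need $O(n)$ operations per digit for all data.

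We obtain such a bound, in expectation, on uniformly refined meshes in $d\ge3$ space dimensions. It holds for the more general inclusion

$$
z^*\in V:\qquad \mathcal A(z^*)+N(z^*)\ni f, \tag{1.2}
$$

where $\mathcal A$ is strongly monotone and Lipschitz continuous in $H^1$, and $N$ consists of one maximal monotone operator on $\mathbb R^k$ for each node. These operators are accessed only through their resolvents. No nondegeneracy, regularity, or maximum principle is used. Since $N$ need not be a subdifferential, it can absorb the coupling terms of (1.1). This is why the size of these terms does not enter the estimates.

The main point is that no coarse grid version of $N$ is ever formed. In the spirit of [13], we pass to a single–valued Schur complement, here by eliminating the finest level of a multilevel splitting. An explicit update on the level $i$ steps below the finest one is stable if it is damped by about $4^{-i}$, so this level must be visited at least about $4^i$ times. We show that each visit needs to inspect only a randomly chosen fraction $2^{-di}$ of the fine nodes. For $d\ge3$ we have $4<5<2^d$, and $5^i$ visits give both uniform convergence and linear work.

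The splitting is that of Bramble, Pasciak, and Xu [6]. Absorbing sampling errors by cocoercivity is a standard device for stochastic gradient methods; see [17] and, for saddle point problems, the related work [23]. Randomized corrections for linear problems are studied in [15, 18], and level dependent sample sizes are familiar from multilevel Monte Carlo methods [11].

Our results have some limitations. For $d=2$ we reach linear complexity only for scalar obstacle problems, by a different method; in general we lose a factor $\log^3n$. A singular Neumann matrix $C$ costs one more logarithm of the tolerance, though none of $n$. The optimal control problem of [13] is not of the form considered here. Finally, the constants provided by the proofs are large, and we make no claim about practical running times.

Section 2 contains the assumptions and the Schur complement. The random coarse grid correction is analyzed in Section 3, and the main result, Theorem 4.1, follows in Section 4. We apply it to saddle point problems and Cahn–Hilliard equations in Section 5. Section 6 treats scalar obstacle problems.

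## 2. Set–valued elliptic systems

### 2.1. General assumptions and notation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain. Let $\mathcal T_0,\dots,\mathcal T_J$, $J\ge1$, be nested simplicial triangulations obtained by uniform refinement. We assume that they are uniformly shape regular and that the diameters in $\mathcal T_j$ are comparable to $h_j=2^{-j}$. A *mesh constant* depends only on $\Omega$, $\mathcal T_0$, and the constants in these two assumptions. In particular, it does not depend on $J$.

The space $\mathcal S_j\subset H^1(\Omega)$ of linear finite elements on $\mathcal T_j$ has the nodal basis $\lambda_q^{(j)}$, $q\in\mathcal N_j$. Its dimension $n_j$ is comparable to $2^{dj}$, and we write $n=n_J$. For a fixed number $k$ of components, we identify $(\mathcal S_J)^k$ with $V=(\mathbb R^k)^n$. Matrices indexed by nodes act on each component separately. The euclidean inner product and norm are denoted by $\langle\cdot,\cdot\rangle$ and $|\cdot|$.

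With the prolongations $P_j=\big(\lambda_q^{(j)}(p)\big)_{p\in\mathcal N_J,\,q\in\mathcal N_j}$ we set

$$
W_j=h_j^{1-d/2}P_j,\qquad W=(W_0,\dots,W_{J-1}),\qquad \alpha=h_J^{2-d},\qquad G=\alpha I+WW^T .
$$

Thus $Wx=\sum_{j<J}W_jx_j$ for $x=(x_0,\dots,x_{J-1})$, and $G$ is the BPX preconditioner [6]. We use the norm $\|v\|^2=\langle G^{-1}v,v\rangle$ and its dual $\|r\|_*^2=\langle Gr,r\rangle$. The formula for minimal norm solutions of a linear system gives

$$
\|v\|^2=\min\{|x|^2+\alpha|y|^2\mid v=Wx+\alpha y\}. \tag{2.1}
$$

It is well known [5, 22] that there are positive mesh constants $c_1,c_2$ with

$$
c_1\|v\|_{H^1(\Omega)}\le\|v\|\le c_2\|v\|_{H^1(\Omega)}\qquad\forall v\in V. \tag{2.2}
$$

We make the following assumptions on (1.2).

**(A1)** $N(z)_p=N_p(z_p)$ with maximal monotone operators $N_p$ on $\mathbb R^k$.

**(A2)** There are known constants $0<a_0\le a_1$ such that, for all $z,z'\in V$,

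$$
\langle\mathcal A(z)-\mathcal A(z'),z-z'\rangle\ge a_0\|z-z'\|^2,\qquad \|\mathcal A(z)-\mathcal A(z')\|_*\le a_1\|z-z'\| .
$$

**(A3)** One evaluation of $\mathcal A$ takes $O(n)$ operations.

By an *operation* we mean an arithmetic operation or comparison of real numbers, the choice of a uniformly distributed random integer, or one evaluation of a resolvent $(I+tN_p)^{-1}$, $t>0$, at a single node. The resolvents are single–valued and everywhere defined, and $I-(I+tN_p)^{-1}$ is firmly nonexpansive [4, Chapter 23].

In view of (2.2), condition (A2) holds uniformly in $J$ for Galerkin discretizations of strongly monotone, Lipschitz continuous operators on $H^1(\Omega)^k$. Neither linearity nor symmetry is required. A homogeneous Dirichlet condition at $p$ is expressed by $N_p=\partial I_{\{0\}}$, where $I_{\{0\}}$ is the indicator function of the origin.

**Lemma 2.1.** *Each row of $W_j$ has squared euclidean norm at most $h_j^{2-d}$. There is a mesh constant $c_0\ge1$ such that the spectral norm of $W_j$ satisfies*

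$$
|W_j|^2+\frac n{n_j}h_j^{2-d}\le c_0\,\alpha\,4^{J-j},\qquad j=0,\dots,J-1. \tag{2.3}
$$

*Proof.* The rows of $P_j$ are nonnegative and sum to one. This gives the first assertion. The support of $\lambda_q^{(j)}$ contains $O(2^{d(J-j)})$ nodes of $\mathcal T_J$, which bounds the column sums. As $|P_j|^2$ is at most the product of the largest row sum and the largest column sum, we get $|P_j|^2=O(2^{d(J-j)})$. The quotient $n/n_j$ has the same bound. Finally, $h_j^{2-d}2^{d(J-j)}=\alpha4^{J-j}$. $\square$

### 2.2. An ideal iteration and its nonlinear Schur complement

Let

$$
\omega=a_0/a_1^2,\qquad \rho_0=(1-a_0^2/a_1^2)^{1/2}<1 .
$$

We fix an iterate $z\in V$ with the scaled residual $r=\omega(f-\mathcal A(z))$. By Minty's theorem, there is a unique solution of

$$
\bar z\in V:\qquad G^{-1}(\bar z-z)+\omega N(\bar z)\ni r. \tag{2.4}
$$

This is one step of the classical forward–backward method.

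**Proposition 2.1.** *The inclusion (1.2) has a unique solution $z^*$, and*

$$
\|\bar z-z^*\|\le\rho_0\|z-z^*\|. \tag{2.5}
$$

*Proof.* Let $z'$ be another iterate, $e=z-z'$, and $s=\mathcal A(z)-\mathcal A(z')$. We subtract the two inclusions (2.4) and test with $\bar z-\bar z'$. Monotonicity of $N$ yields $\|\bar z-\bar z'\|\le\|e-\omega Gs\|$. By (A2),

$$
\|e-\omega Gs\|^2=\|e\|^2-2\omega\langle s,e\rangle+\omega^2\|s\|_*^2\le\rho_0^2\|e\|^2 .
$$

Hence $z\mapsto\bar z$ is a contraction. Its fixed points are precisely the solutions of (1.2). $\square$

Problem (2.4) is still set–valued and globally coupled. In order to eliminate the finest level, we introduce the mappings $Z,\eta:V\to V$ by

$$
Z(v)_p=(I+\alpha\omega N_p)^{-1}(z_p+v_p+\alpha r_p),\qquad \eta(v)=\alpha^{-1}\big(z+v-Z(v)\big). \tag{2.6}
$$

The value $\eta(v)_p$ depends on $v$ only through $v_p$ and is computed by $O(1)$ operations. Firm nonexpansiveness provides the cocoercivity

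$$
\langle\eta(v)-\eta(v'),v-v'\rangle\ge\alpha|\eta(v)-\eta(v')|^2\qquad\forall v,v'\in V. \tag{2.7}
$$

The nonlinear Schur complement of (2.4) is

$$
H(x)=x+W^T\eta(Wx).
$$

**Proposition 2.2.** *Let $\bar\eta=G^{-1}(z-\bar z)$ and $\bar x=-W^T\bar\eta$. Then $Z(W\bar x)=\bar z$, $\eta(W\bar x)=\bar\eta$, $H(\bar x)=0$, and*

$$
\|\bar z-z\|^2=|\bar x|^2+\alpha|\bar\eta|^2. \tag{2.8}
$$

*Moreover, the quantity $D(x)=|x-\bar x|^2+\alpha|\eta(Wx)-\bar\eta|^2$ satisfies*

$$
\|Z(Wx)-\bar z\|^2\le D(x)\le\langle H(x),x-\bar x\rangle\qquad\text{for all }x. \tag{2.9}
$$

*Proof.* We have $z-\bar z=G\bar\eta=\alpha\bar\eta-W\bar x$, and (2.4) states that $r+\bar\eta\in\omega N(\bar z)$. Therefore

$$
z+W\bar x+\alpha r=\bar z+\alpha(r+\bar\eta)\in\bar z+\alpha\omega N(\bar z).
$$

This means $Z(W\bar x)=\bar z$, and the next two identities follow. Equation (2.8) is the expansion of $\|\bar z-z\|^2=\langle G\bar\eta,\bar\eta\rangle$.

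Now let $y=\eta(Wx)-\bar\eta$. From (2.6) we get $Z(Wx)-\bar z=W(x-\bar x)-\alpha y$, so that (2.1) gives the left inequality in (2.9). The right one follows from (2.7), because

$$
\langle H(x),x-\bar x\rangle=|x-\bar x|^2+\langle y,W(x-\bar x)\rangle .\qquad\square
$$

## 3. Randomized coarse grid correction

We approximate $\bar x$ to a fixed relative accuracy $\delta\in(0,1]$. The levels $j=0,\dots,J-1$ are visited with the relative frequencies

$$
m_j=\begin{cases}5^{J-j}&\text{if }d\ge3,\\ J\,4^{J-j}&\text{if }d=2.\end{cases}
$$

In both cases,

$$
m_j\ge1,\qquad\sum_{j=0}^{J-1}\frac{4^{J-j}}{m_j}\le4. \tag{3.1}
$$

We further set

$$
m=\sum_{j=0}^{J-1}m_j,\qquad\theta=\frac{\delta^2}{8c_0},\qquad M=\Big\lceil\frac m{\theta\delta^2}\Big\rceil .
$$

For $v\in V$, let $E_pv\in V$ agree with $v$ at the node $p$ and vanish elsewhere.

**Algorithm 3.1.** Draw $i^*$ uniformly from $\{0,\dots,M-1\}$. Starting from $x=0$, carry out the following step $i^*$ times and return the result $\hat x$. All random choices are independent.

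1. Draw a level $j$ with probability $m_j/m$.
2. Draw $n_j$ nodes $p_1,\dots,p_{n_j}$ uniformly from $\mathcal N_J$ and set
$$Y=\frac n{n_j}\sum_{l=1}^{n_j}E_{p_l}\eta(Wx).$$
3. Replace $x_j$ by $x_j-\dfrac\theta{m_j}\big(x_j+W_j^TY\big)$.

### 3.1. Accuracy

**Proposition 3.1.** *The result of Algorithm 3.1 satisfies*

$$
\mathbb E\,\|Z(W\hat x)-\bar z\|^2\le\delta^2\|\bar z-z\|^2 .
$$

*Proof.* Consider one step from a given $x$ to $x^+$. We write $e=x-\bar x$ and $y=\eta(Wx)-\bar\eta$, and first condition on the level $j$. As $Y$ has the mean $\eta(Wx)$, the vector $U_j=x_j+W_j^TY$ has the mean

$$
H(x)_j=e_j+W_j^Ty .
$$

Furthermore, $W_j^TY$ is the average of $n_j$ independent copies of $nW_j^TE_p\eta(Wx)$ with uniformly distributed $p$. By the first assertion of Lemma 2.1, its variance is at most

$$
\frac n{n_j}\sum_{p\in\mathcal N_J}|W_j^TE_p\eta(Wx)|^2\le\frac n{n_j}h_j^{2-d}\,|y+\bar\eta|^2 .
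$$

Adding the squared mean and using (2.3), we obtain

$$
\mathbb E|U_j|^2\le2|e_j|^2+2c_0\alpha4^{J-j}\big(|y|^2+|\bar\eta|^2\big).
$$

Together with (3.1) and $c_0\ge1$, this implies

$$
\sum_{j=0}^{J-1}\frac1{m_j}\mathbb E|U_j|^2\le8c_0\big(D(x)+\alpha|\bar\eta|^2\big). \tag{3.2}
$$

Averaging over the levels now gives

$$
\mathbb E|x^+-\bar x|^2=|e|^2-\frac{2\theta}m\langle H(x),e\rangle+\frac{\theta^2}m\sum_{j=0}^{J-1}\frac1{m_j}\mathbb E|U_j|^2 .
$$

We insert (2.9), (3.2), and $8c_0\theta=\delta^2\le1$ to arrive at

$$
\mathbb E|x^+-\bar x|^2\le|x-\bar x|^2-\frac\theta mD(x)+\frac\theta m\,\delta^2\alpha|\bar\eta|^2. \tag{3.3}
$$

Let $x^0=0,x^1,\dots,x^M$ be the iterates obtained from $M$ steps. Summing the expectations of (3.3) and using that $i^*$ is independent of these iterates, we get

$$
\mathbb E\,D(\hat x)=\frac1M\sum_{i=0}^{M-1}\mathbb E\,D(x^i)\le\frac m{\theta M}|\bar x|^2+\delta^2\alpha|\bar\eta|^2\le\delta^2\big(|\bar x|^2+\alpha|\bar\eta|^2\big).
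$$

The assertion follows from (2.8) and (2.9). $\square$

### 3.2. Computational work

We store the parent of each simplex and, for each node $p\in\mathcal N_J$, one simplex of $\mathcal T_J$ containing it. This takes $O(n)$ memory.

**Proposition 3.2.** *For given $z$ and $r$, the expected number of operations of Algorithm 3.1 is $O(\delta^{-4}n)$ if $d\ge3$, and $O(\delta^{-4}nJ^3)$ if $d=2$. The constants depend only on $k$ and on mesh constants.*

*Proof.* The initialization costs $O(n)$. We claim that a step on level $j$ costs $O((J-j)n_j)$.

To draw the level, we draw an integer from $\{1,\dots,m\}$ and compare it with $m_0,\ m_0+m_1,\dots$ This takes $O(j+1)$ operations. Next, we compute the coefficients of $\sum_{i\le j}W_ix_i$ in the nodal basis of level $j$ by successive interpolation, at the cost $O(n_0+\dots+n_j)=O(n_j)$.

For each sampled node $p$, we follow the parent pointers to find simplices of $\mathcal T_{J-1},\dots,\mathcal T_j$ containing $p$. On these simplices we evaluate the functions $W_ix_i$, $j<i<J$, and the sum just computed. This provides $(Wx)_p$, and hence $\eta(Wx)_p$, by $O(J-j)$ operations. Finally, each sample contributes to at most $d+1$ nodal values of $W_j^TY$, so the update of $x_j$ costs $O(n_j)$. This proves the claim.

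The expected number of steps on level $j$ is at most $Mm_j/m=O(\delta^{-4}m_j)$. It remains to observe that

$$
\sum_{j=0}^{J-1}m_j(J-j)n_j\le c\,n\sum_{i=1}^Ji\,m_{J-i}\,2^{-di}.
$$

The last sum is bounded by $\sum_{i\ge1}i\,(5/8)^i<\infty$ for $d\ge3$, and by $J^3$ for $d=2$. $\square$

## 4. The multigrid cycle and convergence results

One cycle consists of a residual evaluation, the coarse grid correction, and one nonlinear Jacobi step.

**Algorithm 4.1.** For a given iterate $z=z^\nu$, proceed as follows.

1. Compute $r=\omega(f-\mathcal A(z))$.
2. Compute $\hat x$ by Algorithm 3.1 with $\delta=(1-\rho_0)/4$, using new random choices.
3. Set $z_p^{\nu+1}=(I+\alpha\omega N_p)^{-1}\big(z_p+(W\hat x)_p+\alpha r_p\big)$ for all $p\in\mathcal N_J$.

We can now state the main result.

**Theorem 4.1.** *Assume (A1)–(A3) and let $\rho=(1+\rho_0)/2<1$. Then, for any $f$ and any initial iterate $z^0\in V$, Algorithm 4.1 satisfies*

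$$
\mathbb E\,\|z^\nu-z^*\|^2\le\rho^{2\nu}\|z^0-z^*\|^2,\qquad\nu=0,1,\dots \tag{4.1}
$$

*The expected number of operations per cycle is $O(n)$ if $d\ge3$, and $O(n\log^3n)$ if $d=2$. The constants depend only on $a_1/a_0$, $k$, the constant in (A3), and mesh constants. In particular, they do not depend on $J$, $N$, or $f$.*

*Proof.* We condition on $z=z^\nu$. Then $z^{\nu+1}=Z(W\hat x)$, and (2.5) implies $\|\bar z-z\|\le2\|z-z^*\|$. Minkowski's inequality and Propositions 2.1 and 3.1 yield

$$
\big(\mathbb E\|z^{\nu+1}-z^*\|^2\big)^{1/2}\le\|\bar z-z^*\|+\delta\|\bar z-z\|\le(\rho_0+2\delta)\|z-z^*\|=\rho\|z-z^*\| .
$$

Induction gives (4.1). Steps 1 and 3 cost $O(n)$, since $W\hat x$ is obtained by successive interpolation. Step 2 is covered by Proposition 3.2. $\square$

Markov's inequality and (2.2) lead to the following complexity bound.

**Corollary 4.1.** *Assume (A1)–(A3), $d\ge3$, and $0<\mathrm{tol}\le1/2$. Then $O(n\log(1/\mathrm{tol}))$ expected operations provide an iterate $z^\nu$ such that*

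$$
\|z^\nu-z^*\|_{H^1(\Omega)}\le\mathrm{tol}\,\|z^0-z^*\|_{H^1(\Omega)}
$$

*holds with probability at least $1-\mathrm{tol}$.*

**Remark.** Nested iteration works as in the linear case. Let $d\ge3$, let (A1)–(A3) hold uniformly on all levels, and suppose that the solutions satisfy $\|z_j^*-z_{j-1}^*\|_{H^1(\Omega)}\le c\,h_j^\sigma$ for some $\sigma>0$. With $\nu$ cycles per level, the root mean square $H^1$ errors $e_j$ obey

$$
e_j\le(c_2/c_1)\,\rho^\nu\,(e_{j-1}+c\,h_j^\sigma).
$$

For a sufficiently large fixed $\nu$, we get $e_J=O(h_J^\sigma)$ at the total expected cost $O(n)$.

## 5. Set–valued saddle point problems

We return to (1.1) with unknowns $u,w\in(\mathbb R^l)^n$ for fixed $l$. Let $\varepsilon,\tau>0$ be arbitrary. We use the following conditions.

**(B1)** The functions $\varphi_p:\mathbb R^l\to\mathbb R\cup\{\infty\}$ are proper, convex, and lower semicontinuous. One evaluation of $(I+t\,\partial\varphi_p)^{-1}$ counts as an operation.

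**(B2)** $(Bu)_p=\beta_pu_p$ with arbitrary $\beta_p\in\mathbb R$.

**(B3)** $A$ and $C$ are symmetric and can be applied in $O(n)$ operations, and $\varepsilon^{-1}\langle Av,v\rangle$ is equivalent to $\|v\|^2_{H^1(\Omega)}$.

**(B4)** $\tau^{-1}\langle Cv,v\rangle$ is equivalent to $\|v\|^2_{H^1(\Omega)}$.

**(B4')** $\tau^{-1}\langle Cv,v\rangle$ is equivalent to $\|\nabla v\|^2_{L^2(\Omega)}$.

In this section, constants may depend on $l$, on mesh constants, and on the constants in (B3) and (B4) or (B4'), which we assume to be known. They do not depend on $J$, $\varepsilon$, $\tau$, $B$, $\varphi$, $f$, or $g$. Errors are measured by

$$
\|(u,w)\|_E^2=\langle Au,u\rangle+\langle Cw,w\rangle .
$$

### 5.1. Coercive diagonal blocks

**Theorem 5.1.** *Let $d\ge3$ and assume (B1)–(B4). Then (1.1) has a unique solution. After diagonal scaling, Algorithm 4.1 takes $O(n)$ expected operations per cycle, and there are constants $c$ and $\rho<1$ such that*

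$$
\mathbb E\,\|(u^\nu-u^*,w^\nu-w^*)\|_E^2\le c\,\rho^{2\nu}\,\|(u^0-u^*,w^0-w^*)\|_E^2
$$

*holds for all initial iterates.*

*Proof.* Let $z=(z',z'')=(\sqrt\varepsilon\,u,\sqrt\tau\,w)$. We divide the first row of (1.1) by $\sqrt\varepsilon$ and the second by $-\sqrt\tau$. The result has the form (1.2) with $k=2l$, the right hand side $\tilde f=(f/\sqrt\varepsilon,-g/\sqrt\tau)$, and

$$
\mathcal A=\begin{pmatrix}A/\varepsilon&0\\0&C/\tau\end{pmatrix},\qquad
N_p(z_p)=\begin{pmatrix}\partial\tilde\varphi_p(z_p')+\tilde\beta_pz_p''\\-\tilde\beta_pz_p'\end{pmatrix}. \tag{5.1}
$$

Here $\tilde\varphi_p=\varphi_p(\cdot/\sqrt\varepsilon)$ and $\tilde\beta_p=\beta_p/\sqrt{\varepsilon\tau}$. The operator $N_p$ is the sum of a subdifferential and a skew–symmetric linear mapping, and is therefore maximal monotone. The inclusion $y\in z_p+tN_p(z_p)$ is equivalent to

$$
y'-t\tilde\beta_py''\in(1+t^2\tilde\beta_p^2)z_p'+t\,\partial\tilde\varphi_p(z_p'),\qquad z_p''=y''+t\tilde\beta_pz_p' .
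$$

Hence, one resolvent of $N_p$ is obtained from one resolvent of $\partial\varphi_p$. Conditions (A2) and (A3) follow from (B3), (B4), and (2.2). Since $\|(u,w)\|_E^2=\langle\mathcal Az,z\rangle$, Theorem 4.1 proves the assertion. $\square$

The choice $\varphi_p\in\{0,I_{\{0\}}\}$ shows that the theorem includes the corresponding linear saddle point problems truncated by an arbitrary active set.

### 5.2. Semidefinite $C$

Under (B4'), the mean value of $w^*$ need not be unique. We determine these $l$ remaining unknowns by a cutting plane method.

**Theorem 5.2.** *Let $d\ge3$ and assume (B1)–(B3) and (B4'). Suppose that (1.1) has a solution $(u^*,w^*)$, and that an initial iterate and a number $R>0$ are given with*

$$
\|(u^0-u^*,w^0-w^*)\|_E^2+\tau\Big|\int_\Omega(w^0-w^*)\,dx\Big|^2\le R^2 .
$$

*Then, for $0<\mathrm{tol}\le1/2$, one can compute $(u,w)$ by $O(n\log^2(1/\mathrm{tol}))$ expected operations such that*

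$$
\|(u-u^*,w-w^*)\|_E\le\mathrm{tol}\,R
$$

*holds with probability at least $1-\mathrm{tol}$.*

*Proof.* It is sufficient to prove the error bound $2\,\mathrm{tol}\,R$. We use the variables of the preceding proof and denote the semidefinite matrix in (5.1) by $\mathcal A_0$. Define $b:\mathbb R^l\to V$ by $b^Tz=\int_\Omega z''\,dx$. By Poincaré's inequality, $\mathcal A=\mathcal A_0+bb^T$ satisfies (A2) and (A3). For $\mu\in\mathbb R^l$, let $z(\mu)$ be the solution of

$$
\mathcal Az+N(z)\ni\tilde f+b\mu, \tag{5.2}
$$

and let $\gamma(\mu)=\mu-b^Tz(\mu)$. For $\mu^*=b^Tz^*$ we have $z(\mu^*)=z^*$.

Let $e=z(\mu)-z^*$ and $s=b^Te$. Monotonicity of $N$ gives

$$
\|e\|_{\mathcal A}^2=\|e\|_{\mathcal A_0}^2+|s|^2\le\langle\mu-\mu^*,s\rangle .
$$

As $\gamma(\mu)=\mu-\mu^*-s$ and $|s|\le\|e\|_{\mathcal A}$, we conclude that

$$
\|e\|_{\mathcal A}\le|\mu-\mu^*|,\qquad\|e\|_{\mathcal A_0}^2+|\gamma(\mu)|^2\le\langle\gamma(\mu),\mu-\mu^*\rangle. \tag{5.3}
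$$

Set $\zeta=\mathrm{tol}^2R$. The ball $\mathcal B$ with center $b^Tz^0$ and radius $2R$ contains the ball $\mathcal B^*$ with center $\mu^*$ and radius $\zeta/2$. Starting from $\mathcal B$, we run the ellipsoid method with central cuts, which is bisection for $l=1$. Each cut multiplies the volume by at most $\exp(-1/(2l+2))$; see [16, Chapter 3].

Let $\mu$ be the current center. If $\mu\notin\mathcal B$, we keep a half–space containing $\mathcal B$. Otherwise, $|\mu-\mu^*|\le3R$. In this case we apply Algorithm 4.1 to (5.2), starting from $z^0$, in order to obtain $\hat z$ with

$$
\|\hat z-z(\mu)\|_{\mathcal A}\le\frac{\zeta^2}{12R}. \tag{5.4}
$$

Let $\hat\gamma=\mu-b^T\hat z$. If $|\hat\gamma|\le\zeta$, we stop and return $\hat z$. If not, we keep the half–space $\{\mu'\mid\langle\hat\gamma,\mu-\mu'\rangle\ge0\}$.

Suppose that (5.4) holds in each step, so that $|\hat\gamma-\gamma(\mu)|\le\zeta^2/(12R)\le\zeta/12$. If $|\hat\gamma|>\zeta$ and $\mu'\in\mathcal B^*$, then (5.3) implies

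$$
\langle\hat\gamma,\mu-\mu'\rangle\ge|\gamma(\mu)|^2-\frac{\zeta^2}4-\frac\zeta2|\hat\gamma|\ge\Big(\frac{121}{144}-\frac34\Big)|\hat\gamma|^2>0 .
$$

Thus $\mathcal B^*$ is never cut. A comparison of volumes shows that the method stops within

$$
L=\lceil2l(l+1)\ln(4/\mathrm{tol}^2)\rceil+1
$$

steps. At termination, (5.3) yields

$$
\|z(\mu)-z^*\|^2_{\mathcal A_0}\le\frac{13}{12}\,\zeta\cdot3R=\frac{13}4\,\mathrm{tol}^2R^2 .
$$

Together with (5.4), this gives $\|\hat z-z^*\|_{\mathcal A_0}\le2\,\mathrm{tol}\,R$.

We abort after $L$ steps in any case. By (5.3), the initial error of each inner iteration is at most $4R$. Theorem 4.1 and Markov's inequality therefore show that $O(\log(1/\mathrm{tol}))$ cycles achieve (5.4) with conditional probability at least $1-\mathrm{tol}/L$. Summing the failure probabilities and the work over the $L$ steps concludes the proof. $\square$

### 5.3. Cahn–Hilliard problems

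Let $\psi:\mathbb R^l\to\mathbb R\cup\{\infty\}$ be proper, convex, and lower semicontinuous. Let $(\cdot,\cdot)$ denote the $L^2$ product and $(\cdot,\cdot)_h$ its lumped version. A semi–implicit time step of length $\tau$ with interface parameter $\varepsilon$ asks for $u,w\in(\mathcal S_J)^l$ such that

$$
\begin{aligned}
(u,v)_h+\tau(\nabla w,\nabla v)&=(u^{\rm old},v)_h,\\
\varepsilon(\nabla u,\nabla(v-u))-(w,v-u)_h+(\psi(v)-\psi(u),1)_h&\ge(u^{\rm old},v-u)_h
\end{aligned} \tag{5.5}
$$

for all $v\in(\mathcal S_J)^l$. This includes the double obstacle potential, logarithmic potentials at any temperature, and their counterparts on the Gibbs simplex, written in coordinates of its affine hull.

The first equation fixes the integral of $u$. As in [13], we can therefore add $\varepsilon\int_\Omega(u-u^{\rm old})\,dx\cdot\int_\Omega(v-u)\,dx$ to the left hand side of the inequality. The resulting problem has the form (1.1) with

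$$
\begin{aligned}
\langle Av,v\rangle&=\varepsilon\Big(\|\nabla v\|_{L^2(\Omega)}^2+\Big|\int_\Omega v\,dx\Big|^2\Big),&\qquad\beta_p&=-\int_\Omega\lambda_p^{(J)}dx,\\
\langle Cv,v\rangle&=\tau\|\nabla v\|_{L^2(\Omega)}^2,&\varphi_p&=|\beta_p|\,\psi .
\end{aligned}
$$

The equivalences in (B3) and (B4') hold with constants depending only on $\Omega$.

**Corollary 5.1.** *Let $d\ge3$ and suppose that (5.5) has a solution. Then Theorem 5.2 applies to (5.5), and the constant in the work estimate depends only on $l$ and on mesh constants.*

## 6. Scalar obstacle problems

For $d=2$ there is no cycle index between $4$ and $2^d$, and we do not know whether linear complexity is possible in the generality of Theorem 4.1. It is possible for scalar obstacle problems, which are the nonlinear subproblems of the Newton methods in [13]. We combine Tai's nonlinear interpolation [26] with the stabilization of hierarchical basis methods by repeated coarse grid corrections [1, 27].

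Let $a(\cdot,\cdot)$ be a symmetric, continuous, and coercive bilinear form on $H^1(\Omega)$ whose matrix on $\mathcal S_j$ can be applied in $O(n_j)$ operations. For a linear functional $\ell$ and possibly infinite obstacles, we minimize

$$
\mathcal J(v)=\tfrac12a(v,v)-\ell(v)\quad\text{over}\quad K=\{v\in\mathcal S_j\mid\underline v_p\le v(p)\le\overline v_p\ \ \forall p\in\mathcal N_j\}. \tag{6.1}
$$

Let $1\le s\le j$, and let $\Omega_q$ be the support of $\lambda_q^{(j-s)}$. For $v\in\mathcal S_j$, we define $v_c\in\mathcal S_{j-s}$ by taking $v_c(q)$ to be the number of smallest modulus in $[\min_{\Omega_q}v,\max_{\Omega_q}v]$. We set $v_f=v-v_c$. The following lemma is essentially due to Tai [26].

**Lemma 6.1.** *At each point of $\Omega$, both $v_c$ and $v_f$ lie between $0$ and $v$. Moreover,*

$$
a(v_c,v_c)+a(v_f,v_f)+h_{j-s}^{-2}\|v_f\|_{L^2(\Omega)}^2\le\kappa_s\,a(v,v),
$$

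*where $\kappa_s=c\,s$ for $d=2$ and $\kappa_s=c\,2^{(d-2)s}$ for $d\ge3$, with $c\ge1$ independent of $j$ and $s$.*

*Proof.* For $x\in\Omega_q$, the number $v_c(q)$ lies between $0$ and $v(x)$. As $v_c(x)$ is a convex combination of such numbers, the first assertion follows. In particular, the $L^2$ norms of $v_c$ and $v_f$ do not exceed that of $v$.

Let $T\in\mathcal T_{j-s}$. For $x\in T$ and each vertex $q$ of $T$, we have $|v_c(q)-v(x)|\le\operatorname{osc}_{\Omega_q}v$. Since all simplices in $\Omega_q$ contain $q$, it follows that

$$
\|\nabla v_c\|_{L^2(T)}^2+h_{j-s}^{-2}\|v_f\|_{L^2(T)}^2\le c'h_{j-s}^{d-2}\sum_{T'\in\mathcal T_{j-s},\ T'\cap T\neq\emptyset}(\operatorname{osc}_{T'}v)^2 .
$$

The discrete Sobolev inequality (cf. [7]) bounds $(\operatorname{osc}_{T'}v)^2$ by $c''s\,\|\nabla v\|^2_{L^2(T')}$ for $d=2$, and by $c''h_j^{2-d}\|\nabla v\|^2_{L^2(T')}$ for $d\ge3$. Summation over $T$, the triangle inequality, and the equivalence of $a(v,v)$ with $\|v\|^2_{H^1(\Omega)}$ complete the proof. $\square$

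**Theorem 6.1.** *Let $d\ge2$ and let $v^*$ solve (6.1). For any $v^0\in K$, a deterministic algorithm computes $v^1\in K$ with*

$$
\mathcal J(v^1)-\mathcal J(v^*)\le\tfrac12\big(\mathcal J(v^0)-\mathcal J(v^*)\big)
$$

*in $O(n_j)$ operations. The constant does not depend on $j$, $\ell$, or the obstacles.*

*Proof.* Fix $s$ so large that $\nu_0=\lceil3\kappa_s\rceil<2^{ds}$. This is possible by Lemma 6.1. We construct the algorithm recursively. After a translation, the current iterate is $0\in K$, and the task is to find $v\in K$ with $\mathcal J(v)\le\frac12\mathcal J(v^*)$.

For a convex quadratic functional with condition number $\Lambda$, a projected gradient step reduces the energy error by the factor $1-1/\Lambda$. For $j<s$, the condition number of (6.1) is $O(4^s)$, so that $O(4^s)$ such steps are sufficient. For $j\ge s$, we compute two corrections.

The fine correction is based on

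$$
\mathcal J_f(v)=\mathcal J(v)+\tfrac12h_{j-s}^{-2}\|v\|^2_{L^2(\Omega)} .
$$

By the inverse inequality, this functional has condition number $O(4^s)$ in the nodal basis. Hence $O(4^s)$ projected gradient steps provide $\hat v_f\in K$ with $\mathcal J_f(\hat v_f)\le\frac12\min_K\mathcal J_f$.

The coarse correction uses the restricted obstacles (cf. [21])

$$
K_c=\Big\{v\in\mathcal S_{j-s}\ \Big|\ \max_{p\in\mathcal N_j\cap\Omega_q}\underline v_p\le v(q)\le\min_{p\in\mathcal N_j\cap\Omega_q}\overline v_p\ \ \forall q\in\mathcal N_{j-s}\Big\}.
$$

We have $0\in K_c\subset K$. One call of the algorithm on level $j-s$ provides $\hat v_c\in K_c$ with $\mathcal J(\hat v_c)\le\frac12\min_{K_c}\mathcal J$.

Let $\hat v=\frac12(\hat v_c+\hat v_f)\in K$. We split $v^*=v_c+v_f$ as in Lemma 6.1 and set $t=1/\kappa_s\le1$. By construction, $tv_c\in K_c$ and $tv_f\in K$. Using convexity, $\mathcal J\le\mathcal J_f$, and the lemma, we get

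$$
\mathcal J(\hat v)\le\tfrac14\big(\mathcal J(tv_c)+\mathcal J_f(tv_f)\big)\le\tfrac14\Big(\tfrac12t^2\kappa_s\,a(v^*,v^*)-t\,\ell(v^*)\Big)=\frac1{4\kappa_s}\mathcal J(v^*).
$$

Thus the energy error is reduced by the factor $1-1/(4\kappa_s)$. We carry out this correction $\nu_0$ times, translating the current iterate to $0$ each time. The total reduction factor is at most $e^{-3/4}<1/2$.

Restrictions, prolongations, and translations cost $O(n_j)$. The work on level $j$ therefore satisfies

$$
\mathrm{work}_j\le\nu_0\,\mathrm{work}_{j-s}+c_s2^{dj}
$$

with $c_s$ independent of $j$. Since $\nu_0<2^{ds}$, this implies $\mathrm{work}_j=O(2^{dj})=O(n_j)$. $\square$
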